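# APPROXIMATE SOLVABILITY OF LINEARLY COUPLED MIXED VARIATIONAL INEQUALITIES WITH BOUNDED DOMAINS: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of mixed variational inequalities in a real Hilbert space. The inequalities are coupled through a fixed real block matrix, and their nonlinear terms are arbitrary proper convex lower semicontinuous functions with bounded domains. Suppose that each irreducible component of the matrix is, after a scaling of its block rows, either monotone or the matrix of a nonconvex–concave saddle problem. Then a perturbed proximal point algorithm reduces the fixed point residual to $\varepsilon$ with a number of resolvent evaluations that is polynomial in $1/\varepsilon$ and independent of the dimension. We prove that there are no other such matrices. For every other matrix, some data over $\ell^2$ have residual bounded away from zero. Over $\mathbb R^d$, every randomized method that sees the data only through resolvents then needs $e^{cd}$ evaluations in the worst case to reach a certain fixed accuracy. Exact solutions always exist precisely when all components are of the monotone kind. The main step is the construction of a min-max problem with Lipschitz gradient, on a product of Hilbert balls, that has no approximate stationary points.

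*Key words and phrases:* mixed variational inequalities, resolvent operator, proximal point algorithm, diagonal stability, saddle points.

## 1. Introduction

Since the work of Stampacchia [18], existence theorems and algorithms for variational inequalities have developed together. A mixed variational inequality contains a convex term $\phi$, and the resolvent of $\partial\phi$ turns it into a fixed point equation. Hassouni and Moudafi [10], Ding [9] and Jeong [13] used this equation to construct perturbed proximal point algorithms for increasingly general problems. Their theorems rest on inequalities between constants, such as condition (3.6) of [13], which make the fixed point map a contraction. They do not tell us whether, outside this range, a better algorithm is needed or no algorithm is possible.

Two mechanisms are known to go beyond contraction. One is monotonicity after a diagonal scaling [16, 17]. The other is a potential, or more generally a saddle function that is concave in the maximizing variable [12, 15]. In the opposite direction, a Lipschitz self-map of an infinite-dimensional ball need not have approximate fixed points [14], and in finite dimensions they can be exponentially hard to find [11]. Those constructions use general vector fields, whereas the nonlinear terms of a mixed inequality are subdifferentials.

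For gradient structures, Daskalakis, Skoulakis and Zampetakis [8] proved hardness of min-max problems with coupled constraints. For product constraints, Bernasconi and Castiglioni [5] proved PPAD-hardness. Together with Celli and Hollender [6], they also proved a lower bound of $2^{d^{\Omega(1)}}$ gradient queries on the cube. Related results for team games are in [1]. In [1, 5, 6] the accuracy tends to zero as the dimension grows, so these results do not decide whether approximate solutions exist in Hilbert space.

In this paper we settle the question for systems with a fixed finite coupling matrix and arbitrary convex terms with bounded domains. We show that the two mechanisms above, applied to the irreducible components one after another, are the only ones. For all other matrices approximate solutions can fail to exist, and resolvent methods have exponential worst-case complexity in finite dimensions. Two consequences follow. One is an exact solvability condition for the gradient case of the inequality in [13], when the convex term is fixed and has bounded domain. The other is a functional with saddle geometry that has no Palais–Smale sequence.

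The positive statements use known techniques, and the contribution lies in the converse. Its proof borrows several ideas:

- following a long path, from [11, 14];
- the function $\langle F(u),u-v\rangle$, from [8];
- adding multiples of $\|u-v\|^2$ of both signs and using a fixed point problem at two levels, from [5, 6];
- hiding a chain in random directions, from [7].

The new ingredients are a periodic family of min-max problems whose derivative in the parameter is positive at all approximate stationary points, and a reduction of every remaining matrix to one $2\times2$ pattern.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $n=n_1+\dots+n_m$. Let $A=(A_{ij})$ be a real $n\times n$ matrix with blocks of size $n_i\times n_j$. It acts on $H^n=H^{n_1}\times\dots\times H^{n_m}$. Functions $\phi_i:H^{n_i}\to\mathbb R\cup\{+\infty\}$ are called *admissible data* if they are proper, convex and lower semicontinuous, with domains in the closed unit balls. We seek $x\in H^n$, with $x_i\in\operatorname{dom}\phi_i$, such that

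$$\langle (Ax)_i,\,y-x_i\rangle\ge\phi_i(x_i)-\phi_i(y),\qquad \forall y\in H^{n_i},\quad i=1,\dots,m.\tag{2.1}$$

Put $\phi(x)=\sum_i\phi_i(x_i)$ and $J_\rho^{\partial\phi}=(I+\rho\,\partial\phi)^{-1}$. The solutions are the zeros of the *residual*

$$r(x)=\|x-J_1^{\partial\phi}(x-Ax)\|.$$

Replacing $\phi$ by $t^{-2}\phi(t\,\cdot)$ replaces $r$ by $t^{-1}r(t\,\cdot)$, and similarly for the resolvents. Hence any fixed bound on the domains is as good as the bound $1$.

**Special cases**

(1) For $m=1$, (2.1) is the classical mixed variational inequality with the operator $A$.

(2) If all $n_i=1$, it is the first order equilibrium condition of a network game with linear interactions; compare [16].

(3) In the problem of [13] on $H^n$, let the operator term be $Cx$, let $g(x)=Gx$, and let $\phi(y,x)=\sum_i\phi_i(y_i-(Ex)_i)$. Here $C,G,E$ are matrices and $G-E$ is invertible. In the unknown $(G-E)x$ this is (2.1) with $A=C(G-E)^{-1}$. Nonlinear gradient maps can be represented by additional blocks, as in Corollary 3.1.

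Definiteness of a matrix always refers to its quadratic form. A *weight* is a matrix $W=\operatorname{diag}(w_iI_{n_i})$ with all $w_i\ne0$. Draw an arrow $i\to j$ when $A_{ij}\neq0$. The principal block submatrices on the strongly connected components of this graph are the *components* of $A$. If there is only one, $A$ is *irreducible*.

**DEFINITION 2.1.** An irreducible $A$ is of *monotone type* if $WA$ is positive semidefinite for some positive weight $W$. It is of *potential type* if, for some weight $W$, the matrix $WA$ is symmetric and its principal submatrix on $\{i:w_i<0\}$ is negative semidefinite. This index set may be empty. A matrix is *tame* if each of its components is of one of these two types.

For $m=1$, tame means positive semidefinite or symmetric. With $1\times1$ blocks, $\begin{pmatrix}a&1\\-1&b\end{pmatrix}$ is of monotone type when $\min(a,b)\ge0$, and it is tame exactly when $\max(a,b)\ge0$.

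**DEFINITION 2.2.** A *network* for $A$ consists of a finite set $\{1,2\}\sqcup R$, a map $\pi$ from this set to $\{1,\dots,m\}$, an integer $k$, vectors $\omega_p\in\mathbb R^{n_{\pi(p)}}\otimes\mathbb R^k$, and numbers $\mu_p\ge0$ that are positive for $p\in R$. With $A_{ij}$ acting on the first tensor factor, put

$$B_{pq}=\langle\omega_p,A_{\pi(p)\pi(q)}\omega_q\rangle+\mu_p\delta_{pq}.$$

We require $B_{RR}$ to be *diagonally stable*: $DB_{RR}$ is positive definite for some positive diagonal matrix $D$. The nodes $1,2$ are the *terminals*. The *response* $\hat B$ is the $2\times2$ Schur complement of $B_{RR}$ in $B$. The network is *independent* if, for each $l$, the vectors $\omega_p$ with $\pi(p)=l$ are linearly independent.

**DEFINITION 2.3.** For a differentiable function $f$ on a product $X\times Y$ of convex sets, let

$$\operatorname{gap}f(x,y)=\sup_{x'\in X}\langle\nabla_xf(x,y),x-x'\rangle+\sup_{y'\in Y}\langle\nabla_yf(x,y),y'-y\rangle .$$

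Both terms are nonnegative. The gap vanishes exactly at the stationary points of $\min_X\max_Yf$.

We use the following standard facts; see [3].

**LEMMA 2.1.** *Let $\psi$ be proper, convex and lower semicontinuous on a Hilbert space. Then $J_\rho^{\partial\psi}$ is nonexpansive and is the gradient of a convex function. If $\operatorname{dom}\psi$ is bounded and $T$ is everywhere defined, monotone and $L$-Lipschitz, then $T+\partial\psi$ has a zero. If $T$ is also $\delta$-strongly monotone and $\rho=\delta/L^2$, this zero is the unique fixed point of $x\mapsto J_\rho^{\partial\psi}(x-\rho Tx)$, which is a contraction with constant $(1-\delta^2/L^2)^{1/2}$.*

## 3. Main Results

A *resolvent method* knows $A$ and may use randomness. It adaptively chooses an index $i$, a number $\rho>0$ and a point $z$, and receives $J_\rho^{\partial\phi_i}(z)$. It finally returns a point of $H^n$. Its rules are assumed measurable and are otherwise arbitrary.

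**THEOREM 3.1.** *For every real block matrix $A$ there are constants $C,c>0$ with the following properties.*

*(a) If all components of $A$ are of monotone type, then (2.1) has a solution for every $H$ and all admissible data. Otherwise it has no solution for some admissible data over $H=\ell^2$.*

*(b) If $A$ is tame, then for every $H$, all admissible data and $0<\varepsilon<1/2$, Algorithm 3.1, applied to the components in turn, finds $x$ with $r(x)\le\varepsilon$. It uses at most $C\varepsilon^{-4}\log(1/\varepsilon)$ resolvent evaluations.*

*(c) If $A$ is not tame, there are admissible data over $H=\ell^2$ such that $r(x)\ge c$ for all $x\in H^n$.*

*(d) Suppose that $A$ is not tame and $d$ is large. For every resolvent method over $H=\mathbb R^d$ making at most $e^{cd}$ evaluations, there are admissible data for which its output satisfies $r(x)\ge c$ with probability at least $1-e^{-cd}$.*

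We have not tried to optimize the exponent in (b).

We begin with the positive statements. Order the components so that $(Ax)_i$ involves only the component of $i$ and earlier ones. Once the earlier variables are fixed, they add a linear term to $\phi_i$. This preserves admissibility and only translates the argument of the resolvent. Also, $r^2$ is the sum of the squared residuals of the components. For the positive statements we may therefore assume that $A$ is irreducible.

Let $W$ be as in Definition 2.1, and put $\psi(x)=\sum_i|w_i|\phi_i(x_i)$. For monotone type, Lemma 2.1 applied to $WA+\partial\psi$ proves the first half of (a).

Put $\Pi=0$ for monotone type. For potential type, let $\Pi$ be the projection onto the blocks with $w_i>0$.

**Algorithm 3.1**

Let $0<\delta<1/2$ and $\kappa=1+\|WA\|$, and put

$$A_\delta=|W|A+\kappa\Pi+\delta(I-\Pi).$$

Let $S(z)$ be the solution $x$ of $\kappa\Pi z\in A_\delta x+\partial\psi(x)$. Starting from $z_0=0$, use the contraction of Lemma 2.1 to compute points with

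$$\|z_{k+1}-S(z_k)\|\le\delta,\qquad 0\le k<N=\lceil\delta^{-2}\rceil .$$

Return the point among $z_1,\dots,z_N$ with the least residual.

**PROOF OF THEOREM 3.1(b).** For potential type, the terms of $\langle|W|Ax,x\rangle$ that join a positive weight to a negative one cancel. The part on the negative weights is nonnegative. For both types, $A_\delta$ is therefore $\delta$-strongly monotone and $2\kappa$-Lipschitz. Since $\|S(z)\|\le\sqrt m$, each outer step needs $O(\delta^{-2}\log(1/\delta))$ evaluations when the contraction is started at $0$.

If $\zeta\in Ap+\partial\phi(p)$, then $p=J_1^{\partial\phi}(p-Ap+\zeta)$, and so $r(p)\le\|\zeta\|$. Apply this to $p_k=S(z_k)$. Since $r$ is Lipschitz,

$$r(z_{k+1})\le C\big(\|\Pi(p_k-z_k)\|+\delta\big).\tag{3.1}$$

For monotone type this is $C\delta$.

For potential type, consider on $\operatorname{dom}\phi$ the function

$$\mathcal L_z(x)=\tfrac12\langle WAx,x\rangle+\sum_iw_i\phi_i(x_i)+\tfrac\kappa2\|\Pi(x-z)\|^2-\tfrac\delta2\|(I-\Pi)x\|^2 .$$

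It is convex in $\Pi x$ and concave in $(I-\Pi)x$, with saddle point $S(z)$. Let $V(z)$ be the saddle value. At $x=\Pi S(z)+(I-\Pi)S(z')$ we have $V(z')\le\mathcal L_{z'}(x)$ and $\mathcal L_z(x)\le V(z)$. Hence

$$V(z')-V(z)\le\tfrac\kappa2\big(\|\Pi(S(z)-z')\|^2-\|\Pi(S(z)-z)\|^2\big).$$

Summing over $(z,z')=(z_0,z_1),\dots,(z_{N-1},z_N),(z_N,z_0)$ gives

$$\sum_{k<N}\|\Pi(p_k-z_k)\|^2\le N\delta^2+m .$$

By (3.1), some $z_{k+1}$ has residual $O(\delta)$. Take $\delta$ to be a small multiple of $\varepsilon$. ∎

We now turn to the negative statements. The first lemma adapts the theorem of the alternative for diagonal stability [2] and Kolmogorov's cycle criterion for symmetrizability.

**LEMMA 3.1.** *(i) If some component of $A$ is not of monotone type, then some independent network has response $\operatorname{diag}(-1,0)$.*

*(ii) If $A$ is not tame, there is $b>0$ such that, for each real $a$, some independent network has response*

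$$\begin{pmatrix}-a&1\\-b&-ab\end{pmatrix}.\tag{3.2}$$

**PROOF.** A network for a component is a network for $A$. We may thus assume that $A$ is irreducible and not of monotone type, and in (ii) also not of potential type.

*Step 1: operations on networks.* Let $\mathcal C_{ij}$ be the set of responses of networks with $\pi(1)=i$ and $\pi(2)=j$. It contains all nonnegative diagonal matrices.

It is closed under addition. To see this, place two networks in orthogonal copies of their spaces $\mathbb R^k$, add their terminal vectors and terminal numbers $\mu_p$, and take the disjoint union of their sets $R$.

Rescaling the terminal data shows that $\mathcal C_{ij}$ is closed under positive multiples. Replacing $\omega_2$ by $-\omega_2$ changes the signs of both off-diagonal entries. If $i=j$, we may also exchange the terminals.

*Step 2: the diagonal entries.* Call a set $S$ of block indices *good* if, for every $\varepsilon>0$, some positive weight makes $W(A_{SS}+\varepsilon I)$ positive definite. Call it *bad* otherwise.

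The full index set is bad. If it were good, we could normalize $\max w_i=1$ and let $\varepsilon\to0$ along a subsequence. This would give $W\ge0$, $W\ne0$, with $WA+A^TW$ positive semidefinite. If $w_i>0=w_j$, the $(j,j)$ block of this matrix vanishes, and hence so does its $(i,j)$ block $w_iA_{ij}$. Irreducibility forces $W>0$, contrary to our assumption.

Let $S$ be any minimal bad set, and let $\varepsilon$ witness this. The symmetric parts of $W(A_{SS}+\varepsilon I)$, with $w_l\ge0$, form a convex cone. This cone misses the open cone of positive definite matrices. Separation gives a nonzero positive semidefinite matrix $\omega\omega^T$, and the block rows $\omega^l$ of $\omega$ satisfy

$$\sigma_l:=\sum_{l'\in S}\langle\omega^l,A_{ll'}\omega^{l'}\rangle\le-\varepsilon\|\omega^l\|^2\qquad(l\in S).$$

These inequalities show that $\{l:\omega^l\ne0\}$ is bad. It therefore equals $S$, and all $\sigma_l<0$.

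Fix $i\in S$. Form a network with terminal vectors $\omega^i$ and $0$ and with $\mu_1=\mu_2=0$. For each $l\in S\setminus\{i\}$, put one node in $R$ over the block $l$, with vector $\omega^l$ and number $-\sigma_l$.

The set $S\setminus\{i\}$ is good. Apply its defining property, with a sufficiently small $\varepsilon'$, to the vectors $(t_l\omega^l)_l$. This shows that $B_{RR}$ is diagonally stable. The row sums of $B$ vanish on $R$, and the first row sum is $\sigma_i$. So the response is $\operatorname{diag}(\sigma_i,0)$.

The same construction applies to the second terminal. By Step 1, if $i$ and $j$ belong to minimal bad sets, then $\mathcal C_{ij}$ contains every diagonal matrix.

*Step 3: the off-diagonal entries.* A *step* from $l$ to $l'$ is a pair $(u,v)\in\mathbb R^{n_l}\times\mathbb R^{n_{l'}}$ whose forward value $\langle u,A_{ll'}v\rangle$ is nonzero. Its backward value is $\langle v,A_{l'l}u\rangle$. A *walk* is a sequence of consecutive steps. Its *ratio* is the product of its backward values divided by the product of its forward values.

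Let $(u_s,v_s)_{s=1}^k$ be a walk from $i$ to $j$ with ratio $\varrho$, and let $f_1,\dots,f_k$ be orthonormal. Give the positions $s=0,\dots,k$ of the walk the vectors

$$v_s\otimes f_s+u_{s+1}\otimes f_{s+1},$$

omitting undefined terms. Take the two ends as terminals, and take the interior $\mu_p$ so large that $B_{RR}$ is positive definite.

Then $B$ is tridiagonal, with the forward values above the diagonal and the backward values below it. By Cramer's rule, $\hat B_{12}$ and $\hat B_{21}$ are the forward and backward products, each multiplied by $(-1)^{k-1}/\det B_{RR}$. By Step 1, $\mathcal C_{ij}$ contains a matrix with off-diagonal pair $(1,\varrho)$.

Now assume the hypothesis of (ii). Suppose first that $WA$ is symmetric for some weight $W$. Neither $W$ nor $-W$ satisfies Definition 2.1. Hence, on each of the sets $\{w_l>0\}$ and $\{w_l<0\}$, the matrix $|W|A$ is symmetric and not positive semidefinite. The corresponding submatrices of $A$ have a negative eigenvalue, so both sets are bad. Choose $i$ and $j$ in minimal bad subsets of them. Every walk from $i$ to $j$ has ratio $w_i/w_j<0$, and Step 2 gives (3.2).

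Suppose next that no weight makes $WA$ symmetric. Choose $i=j$ in a minimal bad set. We claim that some closed walk at $i$ has ratio $\varrho\ne1$. If not, irreducibility shows that all walks from $i$ to $l$ have the same nonzero ratio, say $1/w_l$. Each step from $l$ to $l'$ then has ratio $w_l/w_{l'}$. Thus

$$w_l\langle u,A_{ll'}v\rangle=w_{l'}\langle v,A_{l'l}u\rangle$$

whenever either side is nonzero, and $WA$ is symmetric. This proves the claim. By Step 1 we obtain the pairs $(1,\varrho)$ and $(-\varrho,-1)$, whose sum is $(1-\varrho)(1,-1)$. This gives (3.2) with $b=1$.

*Step 4: independence.* Realize the desired response minus $I$, and add $1$ to $\mu_1$ and $\mu_2$. All $\mu_p$ are now positive. Add to each $\omega_p$ a small vector in a new direction of $\mathbb R^k$ used by no other node. Only the diagonal of $B$ changes, and we restore it by adjusting the $\mu_p$. ∎

The next lemma shows that (2.1) simulates the response of a network. Fix an independent network and a number $R_0$. Let $K_1,K_2$ be nonempty closed convex subsets of the ball of radius $R_0$ in a Hilbert space $E'$. For $p=1,2$, let $\psi_p$ be $C^1$ near $K_p$ and convex on $K_p$. For $p\in R$, let $\psi_p=0$ and let $K_p$ be a closed ball whose radius is chosen in the proof below. Over any $H\supset(E')^k$ define

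$$\phi_l\Big(\sum_{\pi(p)=l}\omega_p\otimes\xi_p\Big)=\sum_{\pi(p)=l}\Big(\psi_p(\xi_p)+\frac{\mu_p}2\|\xi_p\|^2\Big)\qquad(\xi_p\in K_p),\tag{3.3}$$

and $\phi_l=+\infty$ elsewhere. Empty sums are zero. These functions are proper, convex and lower semicontinuous.

**LEMMA 3.2.** *Let $\hat x\in H^n$, and let $(\xi_p)$ be the coordinates in (3.3) of $J_1^{\partial\phi}(\hat x-A\hat x)$. Then*

$$\langle\hat B_{p1}\xi_1+\hat B_{p2}\xi_2+\nabla\psi_p(\xi_p),\,\xi_p-\xi'\rangle\le C\,r(\hat x)\qquad(p=1,2,\ \xi'\in K_p).$$

*The constant $C$ and the bounds on the domains depend only on $A$, the network and $R_0$.*

**PROOF.** The point $y=J_1^{\partial\phi}(\hat x-A\hat x)$ satisfies $(I-A)(\hat x-y)\in Ay+\partial\phi(y)$. Moving only $\xi_p$ towards $\xi'\in K_p$ gives, for every node $p$,

$$\langle(B\xi)_p+\nabla\psi_p(\xi_p),\xi_p-\xi'\rangle\le C\,r(\hat x)\|\xi_p-\xi'\|.\tag{3.4}$$

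Put $\xi_R^*=-B_{RR}^{-1}(B_{R1}\xi_1+B_{R2}\xi_2)$. Choose the balls $K_p$, $p\in R$, large enough to contain every possible $\xi_p^*$. We have $(B\xi)_R=B_{RR}(\xi_R-\xi_R^*)$.

Take $\xi'=\xi_p^*$ in (3.4) for $p\in R$, and sum with the weights given by diagonal stability. This yields $\|\xi_R-\xi_R^*\|\le C\,r(\hat x)$. Now replace $\xi_R$ by $\xi_R^*$ in (3.4) for $p=1,2$. ∎

**PROOF OF THE SECOND HALF OF THEOREM 3.1(a).** Use the network of Lemma 3.1(i) with $E'=L^2(0,1)$. Let $K_1$ be the unit ball, $K_2=\{0\}$, $\psi_2=0$, and

$$\psi_1(\xi)=\tfrac12\int_0^1(1-s)\big(\xi(s)^2-\xi(s)\big)\,ds .$$

By Lemma 3.2, a solution of (2.1) would give $\xi\in K_1$ and $t\ge0$ such that

$$(t-s)\xi(s)=\tfrac12(1-s)\ \text{ a.e.},\qquad t(1-\|\xi\|)=0 .$$

For $t<1$, the first equation has no solution in $L^2$. For $t\ge1$, it gives $\|\xi\|\le1/2$, which contradicts the second. ∎

To exclude approximate solutions we need a different construction. Sequences are indexed from $0$.

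**LEMMA 3.3.** *There are $L\ge1$, $0<c_1\le1$ and an $L$-Lipschitz map $G:\ell^\infty\to\ell^\infty$ with the following properties for all $t\in\ell^\infty$.*

*(i) $Gt$ is nonnegative and has at most two nonzero entries, whose sum is at most $5$.*

*(ii) $\|t-Gt\|_\infty\ge2c_1$.*

*(iii) If $t_n=0$ for all $n\ge k$, then $(Gt)_n=0$ for all $n>k$.*

**PROOF.** Let $\gamma:[0,\infty)\to\ell^\infty$ be the polygonal path for which $\gamma(n)$ is the $n$th unit vector. Put $\Sigma=\{s\gamma(\tau):0\le s\le5,\ \tau\ge0\}$. The vector $s\gamma(\tau)$ has at most two nonzero entries, with sum $s$. Hence, up to absolute constant factors,

$$\|s\gamma(\tau)-s'\gamma(\tau')\|_\infty\asymp|s-s'|+\min\{1,|\tau-\tau'|\}\quad\text{if }\max(s,s')\ge1.\tag{3.5}$$

Define $G_0(s\gamma(\tau))=s'\gamma(\tau')$, where

$$s'=5\min\{1,\ |s-2|+(2-\tau)^+\},\qquad \tau'=\begin{cases}0,&s\le2,\\(\tau+s-4)^+,&s>2.\end{cases}$$

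At $s=2$ the two formulas give the same vector, because either $\tau\le2$ or $s'=0$. So $s'\gamma(\tau')$ is a bounded Lipschitz function of $(s,\tau)$. It equals $5\gamma(0)$ for $s\le1$. By (3.5), $G_0:\Sigma\to\Sigma$ is well defined and Lipschitz.

If $s'<5$, then $1<s<3$ and $\tau>1$, so $\tau'\le\tau-1$. If $s'=5$, then either $s\le9/2$ or $\tau'\ge\tau+1/2$. By (3.5), the displacement of $G_0$ is bounded away from zero.

The map

$$t\mapsto\Big(\big(t_n-\sup_{|k-n|\ge2}t_k^+\big)^+\Big)_n$$

is Lipschitz and fixes $\Sigma$. Each of its values is supported on at most two consecutive indices. Scale a value down to sum $5$ whenever its sum exceeds $5$. This gives a Lipschitz retraction $P:\ell^\infty\to\Sigma$ that does not enlarge supports.

Put $G=G_0P$. Then (i) is clear. Property (ii) follows from $Pt-G_0Pt=Pt-PGt$ and the Lipschitz continuity of $P$. Property (iii) follows from $\tau'\le\tau+1$ and $G_0(0)=5\gamma(0)$. ∎

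Fix the absolute constants $\delta=c_1/4$ and $\eta=\delta/(60L)$. A *chain* of length $\nu\le\infty$ in a Hilbert space $E$ is a sequence of unit vectors $e_0,\dots,e_\nu$ (an infinite sequence if $\nu=\infty$) with

$$|\langle e_n,e_k\rangle|\le\eta^2/288\qquad(n\ne k).$$

Put $e_n=0$ for $n>\nu$. A point $z$ is *$k$-quiet* if $|\langle z,e_n\rangle|<\eta$ for all $n\ge k$. It is *regular* if it is $\nu$-quiet. For $\nu=\infty$, every point is regular. Let $Z$ be the closed ball of radius $5$ in $E$.

**LEMMA 3.4.** *Each chain determines an $E$-valued map $F$ and real functions $\chi_j,\theta_j$ $(j=1,2,3)$, all smooth near $Z$. They and their first two derivatives are bounded on $Z$ by an absolute constant. For $z\in Z$ they satisfy:*

*(i) $z-F(z)\in Z$, $\chi_j(z)\ge0$ and $\sum_j\chi_j(z)\ge1$.*

*(ii) If $z$ is regular, then $\|F(z)\|\ge c_1$, and $\langle\nabla\theta_j(z),F(z)\rangle\ge c_1^2/2$ whenever $\chi_j(z)>0$.*

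*(iii) If $k\le\nu<\infty$ and $z$ is $k$-quiet, then these maps agree near $z$ with those of the chain $e_0,\dots,e_k$.*

**PROOF.** Round $G$ in three ways:

$$(Q_jt)_n=\delta\lfloor(Gt)_n/\delta+j/4\rfloor .$$

Then $Q_jt$ is supported in the support of $Gt$, and $\|Q_jt-Gt\|_1\le2\delta$. Let $U_j$ be the set of $t$ for which all the numbers $(Gt)_n/\delta+j/4$ are at distance at least $1/8$ from $\mathbb Z$. A nonzero entry of $Gt$ excludes at most one $j$, and a zero entry excludes none. So $U_1,U_2,U_3$ cover $\ell^\infty$. Since $7L\eta<\delta/8$, the map $Q_j$ is constant on the ball of radius $7\eta$ about each point of $U_j$.

Put $t(z)=(\langle z,e_n\rangle)_n$. Add to its entries independent random variables with a fixed smooth density supported in $[-\eta,\eta]$. Then replace every entry of modulus at most $2\eta$ by zero, and call the result $\tilde t(z)$. We have

$$\|\tilde t(z)-t(z)\|_\infty\le3\eta,\qquad \tilde t(z)_n=0\ \text{ if }\ |t(z)_n|\le\eta.\tag{3.6}$$

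Writing $s\cdot e=\sum_ns_ne_n$, define

$$F(z)=z-\mathbb E\big[G\tilde t(z)\cdot e\big],\qquad \chi_j(z)=\mathbb P\big(\tilde t(z)\in U_j\big),$$

$$\theta_j(z)=\tfrac12\big\|z-\mathbb E\big[Q_j\tilde t(z)\cdot e\big]\big\|^2 .$$

Suppose that $\|z\|\le6$ and that $K$ entries of $t(z)$ exceed $\eta/2$ in modulus. Testing $z$ against the corresponding signed sum of the $e_n$ gives

$$K\eta/2\le6\,(K+K^2\eta^2/288)^{1/2},$$

so $K\le288/\eta^2$. Near $z$, each expectation above depends only on these $K$ coordinates. As a function of them, it is the convolution of a bounded function with a smooth product density. This proves the smoothness and the uniform bounds.

Property (i) follows from Lemma 3.3(i) and the covering. Property (iii) follows from (3.6) and Lemma 3.3(iii).

If $z$ is regular, then $G\tilde t(z)$ is supported in $\{n\le\nu\}$. The chain condition and (3.6) give

$$\|F(z)\|\ge\|t(F(z))\|_\infty\ge\|t(z)-Gt(z)\|_\infty-3L\eta-5\eta^2/288\ge c_1 .$$

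If $\chi_j(z)>0$, then $t(z)$ is within $3\eta$ of a point of $U_j$. Hence $Q_j\tilde t(z')$ takes one fixed value for all $\|z'-z\|\le\eta$ and all values of the noise. It follows that $\|\nabla\theta_j(z)-F(z)\|\le2\delta=c_1/2$, which proves (ii). ∎

Put $X=Z^4$ and $Y=Z^3$, and let $Y'$ be the product of three closed balls of radius $6$ in $E$. We call $x\in X$ regular, or $k$-quiet, if all four of its components are.

**THEOREM 3.2.** *There are absolute constants $\varepsilon_0>0$ and $M\ge1$ with the following property. Each chain determines a $C^1$ function $\Phi$ near $X\times Y'$, whose gradient is bounded by $M$ and is $M$-Lipschitz on $X\times Y'$. Its gap relative to $X\times Y$ satisfies*

$$\operatorname{gap}\Phi(x,y)\ge\varepsilon_0\quad\text{for all regular }x\in X\text{ and all }y\in Y .$$

*In particular, for an infinite orthonormal chain, $\Phi$ has no approximate stationary points. If $k\le\nu<\infty$ and $x$ is $k$-quiet, then $\nabla\Phi(x,y)$ is the same as for the chain $e_0,\dots,e_k$.*

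**PROOF.** *Step 1: a family of min-max problems.* For $u,v\in Z$ put

$$h=\langle F(u),u-v\rangle,\qquad\Delta=\|u-v\|,\qquad q=\Delta^2/2 .$$

There is an absolute constant $C_1\ge1$ such that

$$\|\nabla_uh\|,\ \|\nabla_vh\|\le C_1,\qquad|h|\le C_1\Delta,\qquad\|\nabla_uh-F(u)\|\le C_1\Delta .$$

Let $0\le s\le1$ and $\lambda\in\mathbb R$. Suppose that $u$ is regular and that $\operatorname{gap}(sh+\lambda q)(u,v)\le\varepsilon_1$, where $\varepsilon_1\le c_1^2/2$. Testing with $u'=v$, and separately with $v'=u$, gives

$$|\lambda|\Delta^2\le sC_1\Delta+\varepsilon_1.\tag{3.7}$$

If $s=1$ and $|\lambda|\le1$, testing with $u'=u-F(u)$ gives

$$\|F(u)\|^2-(C_1+1)\Delta\|F(u)\|\le\varepsilon_1 .$$

Since $\|F(u)\|\ge c_1$, in this case

$$q\ge c_2:=\frac{c_1^2}{8(C_1+1)^2}.\tag{3.8}$$

*Step 2: a closed loop of parameters.* Put $\Lambda=16C_1^2/c_2$. Fix $0<\varepsilon_1\le\min(c_1^2/2,1/\Lambda)$ so small that

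$$\int_{-\Lambda}^{\Lambda}\min\{50,\varepsilon_1/|\lambda|\}\,d\lambda\le c_2/4 .$$

Let $\theta\mapsto(s(\theta),\lambda(\theta))$ be a smooth $1$-periodic path around the boundary of $[0,1]\times[-\Lambda,\Lambda]$. In each period it traverses every side once and monotonically, with zero velocity at the corners. We orient it so that $\lambda$ increases on the side $s=1$. Define

$$\beta(\theta)=\begin{cases}c_2(1-|\lambda|)^+\lambda'&\text{on the side }s=1,\\ -2C_1^2|s'|/\Lambda&\text{on the sides }\lambda=\pm\Lambda,\\ -|\lambda'|\min\{50,\varepsilon_1/|\lambda|\}&\text{on the side }s=0.\end{cases}$$

This function is periodic and Lipschitz. Its mean satisfies

$$\bar\beta\ge c_2-4C_1^2/\Lambda-c_2/4=c_2/2 .$$

Under the assumptions of Step 1 we have

$$s'h+\lambda'q\ge\beta(\theta).$$

On $s=1$ this follows from (3.8) and $q\ge0$. On $\lambda=\pm\Lambda$, (3.7) gives $\Delta\le2C_1/\Lambda$, so $|h|\le2C_1^2/\Lambda$. On $s=0$, use (3.7) and $q\le50$.

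Now put

$$\mathcal M(\theta,u,v)=\frac1{\bar\beta}\Big(s(\theta)h+\lambda(\theta)q-\int_0^\theta(\beta-\bar\beta)\Big),\qquad\varepsilon_2=\varepsilon_1/\bar\beta .$$

The function $\mathcal M$ is periodic in $\theta$. For $u\in Z$ and $\|v\|\le6$, it is bounded and has a bounded Lipschitz gradient, with absolute constants. We have proved that

$$u\text{ regular and }\operatorname{gap}\mathcal M(\theta,\cdot,\cdot)(u,v)\le\varepsilon_2\quad\Longrightarrow\quad\partial_\theta\mathcal M(\theta,u,v)\ge1.\tag{3.9}$$

*Step 3: three rapidly oscillating copies.* For $x=(z,u_1,u_2,u_3)$ and $y=(v_1,v_2,v_3)$ put

$$\Phi(x,y)=\sum_{j=1}^3\chi_j(z)\,\mathcal M\big(N\theta_j(z),u_j,v_j\big),$$

where $N$ is chosen below. Suppose that $x$ is regular and $\operatorname{gap}\Phi(x,y)\le\varepsilon$. Varying only $(u_j,v_j)$ and using (3.9), we find that for each $j$ either $\chi_j(z)\le\varepsilon/\varepsilon_2$, or $\partial_\theta\mathcal M\ge1$ at the $j$th argument. In both cases Lemma 3.4 gives

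$$\chi_j\,\partial_\theta\mathcal M\,\langle\nabla\theta_j,F\rangle\ge\chi_j\,c_1^2/2-C\varepsilon .$$

Now test the gap with $z'=z-F(z)$. We obtain

$$\varepsilon\ge N\sum_j\chi_j\,\partial_\theta\mathcal M\,\langle\nabla\theta_j,F\rangle+\sum_j\mathcal M\,\langle\nabla\chi_j,F\rangle\ge N\big(c_1^2/2-C_2\varepsilon\big)-C_2,$$

where $C_2\ge1$ is absolute and independent of $N$. Fix $N>4(C_2+1)/c_1^2$. Then this inequality fails for $\varepsilon=\varepsilon_0:=c_1^2/(4C_2)$.

None of the choices depends on the chain. The bounds on $\nabla\Phi$ and the last assertion therefore follow from Lemma 3.4. ∎

**PROOF OF THEOREM 3.1(c).** Take a network with response (3.2) and $a=2M$. Given a chain in $E$, put $E'=E^4\times E^3\times E^3$ and

$$K_1=X\times Y'\times\{0\},\qquad K_2=\{0\}\times\{\lambda:\|\lambda\|\le M+1\}\times Y .$$

Write $\xi_1=(x,y',0)$ and $\xi_2=(0,\lambda,y)$. The functions

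$$\psi_1=\Phi(x,y')+M\|\xi_1\|^2,\qquad\psi_2=b\big(\langle\lambda,y\rangle+M\|\xi_2\|^2\big)$$

are convex on $K_1$ and $K_2$. Define the data by (3.3).

Let $\hat x\in H^n$, let $\xi_1,\xi_2$ be as in Lemma 3.2, and put $g=\nabla_y\Phi(x,y')$. With $\varepsilon=C\,r(\hat x)$, that lemma gives

$$\begin{aligned}
\langle\nabla_x\Phi(x,y'),x-\tilde x\rangle&\le\varepsilon&&(\tilde x\in X),\\
\langle g+\lambda,y'-\tilde y\rangle&\le\varepsilon&&(\tilde y\in Y'),\\
\langle y-y',\lambda-\tilde\lambda\rangle&\le\varepsilon&&(\|\tilde\lambda\|\le M+1),\\
\langle\lambda,y-\tilde y\rangle&\le\varepsilon&&(\tilde y\in Y).
\end{aligned}$$

The unit ball about $y$ lies in $Y'$. Hence the second and third inequalities yield

$$\langle g+\lambda,y'-y\rangle+\|g+\lambda\|\le\varepsilon,\qquad\langle y-y',\lambda\rangle+(M+1)\|y-y'\|\le\varepsilon .$$

Adding them and using $\|g\|\le M$, we get $\|y-y'\|+\|g+\lambda\|\le2\varepsilon$. The first and fourth inequalities and the Lipschitz continuity of $\nabla\Phi$ now give $\operatorname{gap}\Phi(x,y)\le C\varepsilon$. By Theorem 3.2,

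$$x\text{ regular}\quad\Longrightarrow\quad r(\hat x)\ge c,\tag{3.10}$$

where $c>0$ depends only on $A$. Take an infinite orthonormal chain in $E=\ell^2$ and rescale the data. ∎

**PROOF OF THEOREM 3.1(d).** Use the data just constructed, with $E=\mathbb R^{d'}$ and $d'=\lfloor d/(10k)\rfloor$, where $k$ is the integer of the network. The rescaling to admissible data does not depend on $d$.

Only $\phi_i$ with $i=\pi(1)$ depends on the chain, so we count only evaluations of its resolvents. It has the form $\phi_i=\phi^0+\Phi\circ\mathcal E$. Here $\mathcal E$ is a linear map extracting $\xi_1$, the function $\phi^0$ is independent of the chain, and $\phi^0-M\|\mathcal E\,\cdot\|^2$ is convex.

For a query $(\rho,z)$ and $\xi\in K_1$, put

$$p(\xi)=J_\rho^{\partial\phi^0}\big(z-\rho\,\mathcal E^*\nabla\Phi(\xi)\big),\qquad U(\xi)=\mathcal Ep(\xi)\in K_1 .$$

The convexity property of $\phi^0$ gives

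$$2M\|U\xi-U\xi'\|^2\le-\langle\nabla\Phi(\xi)-\nabla\Phi(\xi'),U\xi-U\xi'\rangle .$$

Thus $U$ is a $\frac12$-contraction, whatever $\rho$ and $z$ are. By the optimality condition, the answer to the query is $p(\xi^*)$, where $\xi^*$ is the fixed point of $U$. Fix an integer $T$ with $2^{-T}\operatorname{diam}K_1<\eta/2$.

Fix the random choices of the method. If its output is $\hat x$, append the query $(1,(\hat x-A\hat x)_i)$. After padding, we may assume that there are exactly $Q\le e^{cd}+1$ queries, the appended one being last. Put $\nu=Q(T+1)$, and let $e_0,\dots,e_\nu$ be independent uniform unit vectors in $E$. Write $U_l$ for the map $U$ formed with $e_0,\dots,e_l$.

We define a simulated run, which is stopped if the vectors it uses fail to form a chain. At query number $s=0,\dots,Q-1$, put $l=s(T+1)$ and compute

$$\xi^0=0,\qquad\xi^t=U_{l+t}(\xi^{t-1})\quad(1\le t\le T).$$

Answer the query using the data of the chain $e_0,\dots,e_{l+T+1}$. By induction, $\xi^t$ depends only on $e_0,\dots,e_{l+t}$.

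For a fixed $v\neq0$ we have the spherical cap bound

$$\mathbb P\big(|\langle v,e_n\rangle|\ge\tau\|v\|\big)\le2e^{-d'\tau^2/2}.$$

Hence, outside an event of probability at most $C\nu^2e^{-c'd}$, both of the following hold:

- the vectors $e_0,\dots,e_\nu$ form a chain;
- at every query, each of the four $X$-components of $\xi^t$ has inner product of modulus less than $\eta/2$ with every $e_n$, $n>l+t$.

Suppose that they hold. The $X$-part of $\xi^{t-1}$ is $(l+t)$-quiet, so Theorem 3.2 gives $\xi^t=U_\nu(\xi^{t-1})$. The fixed point $\xi^*$ of $U_\nu$ is therefore within $\eta/2$ of $\xi^T$, and its $X$-part is $(l+T+1)$-quiet. By Theorem 3.2 again, $\xi^*$ is also the fixed point of $U_{l+T+1}$, with the same value $p(\xi^*)$.

So the simulated run coincides with the true run for the full chain. At the last query, the $X$-part of $\xi^*$ is regular, and (3.10) gives $r(\hat x)\ge c$.

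Decrease $c$ so that $c\le c'/4$. For large $d$, the exceptional probability is then at most $e^{-cd}$. Averaging over the random choices of the method yields a chain with the required property. ∎

We conclude with two applications. The first concerns the inequality of [13] with a single-valued operator and a fixed convex term:

$$\langle T(x),y-g(x)\rangle\ge\phi(g(x))-\phi(y),\qquad\forall y\in H.\tag{3.11}$$

**COROLLARY 3.1.** *Let $0<\alpha<\beta$ and $0<\lambda<\sigma$. Consider gradient maps $T,g:H\to H$, where $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, and $g$ is $\lambda$-strongly monotone and $\sigma$-Lipschitz. Let $\phi$ be proper, convex and lower semicontinuous with bounded domain. If*

$$\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2+\Big(\frac{\sigma-\lambda}{\sigma+\lambda}\Big)^2\le1,\tag{3.12}$$

*then (3.11) has a solution. If (3.12) fails, there are such $T,g,\phi$ on $\ell^2$ with*

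$$\inf_x\|g(x)-J_1^{\partial\phi}(g(x)-T(x))\|>0 .$$

**PROOF.** By the Baillon–Haddad theorem [3], $T(x+v)-T(x)$ lies in the ball with diameter $[\alpha v,\beta v]$. Its angle with $v$ is thus at most $\arcsin\frac{\beta-\alpha}{\beta+\alpha}$. The analogous bound holds for $g$. Condition (3.12) says that the two bounds add up to at most $\pi/2$. In that case $T\circ g^{-1}$ is monotone and Lipschitz, and Lemma 2.1 applies.

Suppose that (3.12) fails. Define a matrix with three $1\times1$ blocks by

$$A(y,p,q)=\Big(\alpha x+p,\ \frac p{\beta-\alpha}-x,\ \frac q{\sigma-\lambda}-x\Big),\qquad x=\frac{y-q}\lambda .$$

It is irreducible. It is not of potential type, because $A_{23}\ne0=A_{32}$.

Take a unit vector $x\in\mathbb R^2$. Since (3.12) fails, there are $p$ and $q$ in the open discs with diameters $[0,(\beta-\alpha)x]$ and $[0,(\sigma-\lambda)x]$ such that $\langle\alpha x+p,\lambda x+q\rangle<0$. Put $y=\lambda x+q$. Each entry of $A(y,p,q)$ then has negative inner product with the corresponding entry of $(y,p,q)$. So $A$ is not of monotone type either.

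Take $\phi_1,\phi_2,\phi_3$ from Theorem 3.1(c), and put

$$P=\big((\beta-\alpha)^{-1}I+\partial\phi_2\big)^{-1},\qquad Q=\big((\sigma-\lambda)^{-1}I+\partial\phi_3\big)^{-1}.$$

By Lemma 2.1, the maps $T=\alpha I+P$ and $g=\lambda I+Q$ have the required properties. With $\phi=\phi_1$, the norm in the statement equals $r(g(x),P(x),Q(x))\ge c$. ∎

Critical point theorems for strongly indefinite functionals, such as that of Benci and Rabinowitz [4], assume compactness of the nonlinear part of the gradient. The second application shows that saddle geometry alone does not even produce a Palais–Smale sequence.

**COROLLARY 3.2.** *There is a function $\Psi$ on $\ell^2\times\ell^2$, with bounded and Lipschitz gradient, such that the gradient of*

$$\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Psi(x,y)$$

*is bounded away from zero.*

**PROOF.** The matrix $A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}$, with $1\times1$ blocks, is not tame. Take data from Theorem 3.1(c), and write $J_1^{\partial\phi_i}=\nabla\Psi_i$. These gradients are bounded and nonexpansive.

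Let $W=\operatorname{diag}(1,-1)$. The matrix $W(I-A)^{-1}$ is symmetric and has negative determinant. The function

$$f(z)=\tfrac12\langle W(I-A)^{-1}z,z\rangle-\Psi_1(z_1)+\Psi_2(z_2)$$

satisfies $\|\nabla f(z)\|=r((I-A)^{-1}z)\ge c$. An invertible linear change of variables brings its quadratic part to the stated form. ∎
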